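# Optimal approximation of risks based on M-location

Claude

*Autonomous unpublished manuscript*

**Abstract.** Risks based on M-location penalize deviations of the loss in both directions. They need not be convex even when the loss is, and their known algorithmic guarantees concern only stationarity. We determine how well they can be minimized. Let $\Lambda$ be the asymptotic slope of the deviation penalty. Unless $\mathsf{NP}=\mathsf{RP}$, the best polynomial-time approximation ratio for linear prediction is $1+\frac12(\Lambda-1)$ under the absolute and Huber losses, and under the logistic and hinge losses with offsets. Under the squared error it is $1+(0.4292\ldots)(\Lambda-1)$. The first ratio is attained by stochastic gradient descent after a small change to the loss wrapper, and the second by rounding a semidefinite relaxation. We also locate the risk level at which minimization to arbitrary accuracy becomes NP-hard.

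**Contents.** 1 Introduction · 2 A monotone majorant of the risk · 3 Learning algorithm analysis · 4 Lower bounds · A Overview of appendix contents · B Background and setup · C Detailed proofs · D Helper results

## 1 Introduction

A learner who cares about the spread of a random loss $L(h)$, as well as its typical size, needs a criterion other than the mean. Holland [1] proposed the family

$$\min_{\theta\in\mathbb R}\big[\theta+\eta\,\mathbf E\,\rho_\sigma(L(h)-\theta)\big],\tag{1}$$

where $\rho_\sigma$ is an even convex penalty interpolating between the absolute value and the square. To train with (1), one wraps the base loss and runs a stochastic gradient method in $(h,\theta)$. For smooth losses, Theorem 5 of [1] shows that $O(\varepsilon^{-4})$ samples suffice to get close to an $\varepsilon$-stationary point.

Since (1) also penalizes losses that are unusually small, it is not monotone in the loss, and it does not preserve convexity. A stationary point can be worse than the optimum by an unbounded factor, already in one dimension (Example 1). We therefore ask how far the guarantee of [1] can be improved: for convex losses, what can an efficient learner promise about the *value* of the risk?

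**Our approach.** We replace the deviation $L(h)-\theta$ in (1) by

$$\max\{L(h)-\theta,\ \theta\}.$$

For non-negative convex losses, the resulting objective is jointly convex. Its minimum over $\theta$ is the largest risk that can be produced by setting some of the losses to zero. This may look like a crude upper bound. We show that it is exactly the limit of efficient learning, by constructing data on which those losses could be raised to their ideal values, but finding a predictor that does so is NP-hard. Under the squared error one can do better, because random predictors with a suitable covariance raise small losses in a controlled way.

**Our contributions.** Let $\Lambda>1$ be the asymptotic slope of $\eta\rho_\sigma$. We prove matching upper and lower bounds as follows.

| Base loss | Optimal ratio | Algorithm |
|---|---|---|
| Absolute, Huber, $\lvert u\rvert^p$ with $1\le p<2$ | $1+\frac12(\Lambda-1)$ | modified wrapper |
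| Logistic or hinge, with offsets | $1+\frac12(\Lambda-1)$ | modified wrapper |
| Squared error | $1+(1-\tau)(\Lambda-1)$ | lifting and Gaussian rounding |

Here $\tau=1/(2\mathbf P\{\chi_1^2\le \operatorname{median}\chi_3^2\})=0.5707\ldots$. Both algorithms work from samples, with an additive error of order $n^{-1/2}$ that does not depend on the dimension.

For the losses in the first two rows we prove more: the modified wrapper is optimal separately for each positive, finitely supported loss distribution of the comparator. For general smooth convex losses in unbounded dimension, the same limit holds with no complexity assumption. Finally, we find an explicit level $c_\star$ such that minimization to arbitrary accuracy is easy when the optimal risk is at most $c_\star$, and NP-hard under any larger bound.

**Relation to existing literature.** Later work on bi-directional risks allows more general penalties and heavy-tailed gradients, again with stationarity as the algorithmic guarantee [2]. We know of no earlier approximation guarantee or inapproximability result for (1). When the penalty is non-decreasing, (1) is an optimized certainty equivalent and preserves convexity [3]. The closest algorithmic precedent is Duchi and Namkoong's convex surrogate for the mean plus a multiple of the standard deviation [4]. Monotone modifications of risks are also familiar in finance [5], although those lower the risk, whereas ours raises it.

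Our hardness proofs use the smooth label cover framework of Guruswami, Raghavendra, Saket and Wu [6], in the form given by Briët, Regev and Saket [7]. Lemma 13 is their decoding argument, adjusted to avoid a bound on norms. The principle that semidefinite rounding and dictatorship tests should match is due to Raghavendra [8]. Lifting squared residuals is standard in phase retrieval [9]. Hardness for a related non-convex regression problem, training a single ReLU, appears in [10]. The new ingredients here are the majorant, the tests which show it to be optimal, and the sharp Gaussian inequality behind $\tau$.

**Notation and terminology.** Throughout, $N$ is a standard Normal variable independent of everything else. We put $k=1$ if $\sigma<\infty$ and $k=2$ if $\sigma=\infty$, and write $W_k$ for the Wasserstein distance of order $k$ between laws. Losses are non-negative with finite $k$-th moment. A random variable is *simple* if it takes finitely many values.

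## 2 A monotone majorant of the risk

Following [1], let $\rho(u)=u\arctan u-\frac12\log(1+u^2)$, and let $\phi=\eta\rho_\sigma$ be as in the table below. Define $\Lambda=\lim_{u\to\infty}\phi(u)/u$. We always assume $\Lambda>1$, which is the condition in [1, Proposition 1] for the risk to be well-defined. Then $\phi(u)-u$ has a unique minimizer, denoted $c_\star$.

| | $\phi(u)$ | $\Lambda$ | $c_\star$ |
|---|---|---|---|
| $\sigma=0$ | $\eta\lvert u\rvert$ | $\eta$ | $0$ |
| $0<\sigma<\infty$ | $\eta\rho(u/\sigma)$ | $\pi\eta/(2\sigma)$ | $\sigma\tan(\sigma/\eta)$ |
| $\sigma=\infty$ | $\eta u^2$ | $\infty$ | $1/(2\eta)$ |

Ratios are only meaningful if zero loss has zero risk. We therefore add the constant $\nu=c_\star-\phi(c_\star)\ge0$ to (1), and define

$$r(Z,\theta)=\nu+\theta+\mathbf E\,\phi(Z-\theta),\qquad R(Z)=\inf_\theta r(Z,\theta).$$

With this normalization, $R(Z)\ge\mathbf EZ$, and $R(c)=c$ for constants. Our modified risk is

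$$\bar r(Z,\theta)=\nu+\theta+\mathbf E\,\phi\big(\max\{Z-\theta,\theta\}\big),\qquad \bar R(Z)=\inf_\theta\bar r(Z,\theta).$$

We abbreviate $R(h)=R(L(h))$ and $\bar R(h)=\bar R(L(h))$. The following example shows why stationarity is not enough.

**Example 1 (Arbitrarily bad local minima).** For every admissible $\sigma$ and $\eta$, there is a one-dimensional logistic problem with offsets and two distinct data points for which $\inf_hR(h)=0$, but $r(L(h),\theta)$ has a local minimizer with $R(h)>0$.

**Proposition 2 (Monotone majorant).** *For $Z\ge0$, the following hold.*

1. *The function $\bar r$ is jointly convex, and non-decreasing in $Z$. Moreover $R(Z)\le\bar R(Z)$.*
2. *If $\sigma<\infty$, then $\bar R(Z)\le\frac{1+\Lambda}{2}R(Z)$.*
3. *If $\mathbf EZ\le c_\star$, then $\bar R(Z)=R(Z)$.*
4. *If $Z$ is simple, then on an extension of the probability space there is an event $A$ with $R(Z\mathbf 1_A)=\bar R(Z)$.*

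By the last point, every monotone law-invariant upper bound on $R$ is at least $\bar R$ on simple losses.

*Remark 3 (The case $\sigma=0$).* Substituting $s=2\theta$ gives

$$\bar R(Z)=\frac{1+\eta}{2}\min_s\Big[s+\frac{2\eta}{1+\eta}\mathbf E(Z-s)_+\Big].$$

This is a multiple of a conditional value-at-risk [11], namely the average of the worst $(1+\eta)/(2\eta)$ fraction of the losses.

## 3 Learning algorithm analysis

**Guarantees for general convex losses.** Let $\phi'$ denote the right derivative of $\phi$, and let $L'$ be a measurable sub-gradient of the loss.

> **Algorithm 1.** Start at $(h_0,\theta_0)\in C\times[-c_\star,\Theta]$. For $t=0,\dots,n-1$, draw an independent loss $L_t$, and set $w_t=\phi'(\max\{L_t(h_t)-\theta_t,\theta_t\})$ and
> $$G_t=\begin{cases}(w_tL_t'(h_t),\,1-w_t),& L_t(h_t)>2\theta_t,\\ (0,\,1+w_t),&\text{otherwise.}\end{cases}$$
> Let $(h_{t+1},\theta_{t+1})$ be the projection of $(h_t,\theta_t)-\alpha G_t$ onto $C\times[-c_\star,\Theta]$. Return $\hat h=\frac1n\sum_{t<n}h_t$.

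We make the following assumptions.

- **A1.** The set $C$ is a bounded closed convex subset of a separable Hilbert space. Each realization of $L$ is non-negative, convex and continuous.
- **A2.** We have $\Theta>\inf_C\bar R$, and $C\times[-c_\star,\Theta]$ has diameter at most $D$.
- **A3.** For all $t$, $\mathbf E\|G_t\|^2\le\kappa^2$.

When $\sigma<\infty$, A3 holds with $\kappa^2=(1+\Lambda)^2(1+\sup_C\mathbf E\|L'(h)\|^2)$. No smoothness is needed.

**Theorem 4 (Global guarantee).** *Under A1–A3, Algorithm 1 with $\alpha=D/(\kappa\sqrt n)$ satisfies*

$$\mathbf E\,R(\hat h)\le\inf_{h\in C}\bar R(h)+\frac{D\kappa}{\sqrt n}.$$

*If $\sigma<\infty$, the infimum is at most $\frac{1+\Lambda}{2}\inf_CR$. For every $\sigma$, it equals $\min_CR$ if that minimum exists and is at most $c_\star$.*

**A better guarantee for the squared error.** For $p\ge2$, define $z_p>0$ and $\tau_p$ by

$$\mathbf E\big[|N|^p\operatorname{sign}(|N|-z_p)\big]=0,\qquad \tau_p=\frac1{2\,\mathbf P\{|N|\le z_p\}}.\tag{2}$$

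Equivalently, $z_p^2$ is the median of $\chi^2_{p+1}$. Hence $\tau_p$ decreases strictly to $1/2$ as $p$ grows. Write $z=z_2$ and $\tau=\tau_2$, so that $z^2=2.3659\ldots$ and $\tau=0.5707\ldots$.

Consider $L(h)=(\langle X,h\rangle-Y)^2$ on $\mathbb R^d$. Put $a=(-Y,X)$ and $\mathrm{OPT}_B=\min_{\|h\|\le B}R(h)$. On the set

$$\mathcal M=\{H\succeq0:\ H_{00}=1,\ \operatorname{tr}H\le1+B^2\},$$

define the lifted loss $\tilde L(H)=a^\top Ha$. It is linear in $H$, so $r(\tilde L(H),\theta)$ is jointly convex.

> **Algorithm 2.** Run $n$ projected stochastic sub-gradient steps of size $\alpha$ on $r(\tilde L(H),\theta)$ over $\mathcal M\times[-c_\star,\Theta]$. Write the averaged matrix as
> $$\hat H=\begin{pmatrix}1&\mu^\top\\ \mu&\mu\mu^\top+\Sigma\end{pmatrix},$$
> and return $\hat h\sim\mathrm{Normal}\big(\mu,(\tau/z^2)\Sigma\big)$.

Note that $\Sigma\succeq0$ and $\mathbf E\|\hat h\|^2\le B^2$. The shrinkage factor $\tau/z^2\approx0.241$ is the same for all $\sigma$ and $\eta$. It comes from the following inequality.

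**Lemma 5 (Gaussian rounding inequality).** *For all real $m$ and $v$,*

$$\mathbf E\,\Big|\Big(m+\frac{\sqrt\tau}{z}vN\Big)^2-\tau(m^2+v^2)\Big|\le(1-\tau)(m^2+v^2),$$

*with equality if $m=0$ or $v=0$.*

**Theorem 6 (Least squares).** *Suppose $\sigma<\infty$, $\mathbf E\|a\|^4<\infty$ and $\Theta\ge\mathrm{OPT}_B$. Set $D=2(1+B^2)+c_\star+\Theta$ and $\kappa^2=(1+\Lambda)^2(1+\mathbf E\|a\|^4)$. Then Algorithm 2 with $\alpha=D/(\kappa\sqrt n)$ satisfies*

$$\mathbf E\,R(\hat h)\le\big(\tau+(1-\tau)\Lambda\big)\Big(\mathrm{OPT}_B+\frac{D\kappa}{\sqrt n}\Big).$$

## 4 Lower bounds

Fix a non-constant convex function $\ell:\mathbb R\to[0,\infty)$. A *data set* is a finite list of pairs $(x_i,b_i)\in\mathbb Q^d\times\mathbb Q$. Its loss is

$$L(h)=\ell(\langle x_I,h\rangle+b_I),$$

with $I$ uniform. In regression, $-b_i$ is the response. In classification, the label is absorbed into the pair and $b_i$ is a fixed offset. Offsets amount to pinning one coordinate of $h$ to $1$, a feasible set allowed in [1].

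We call $\ell$ *sub-quadratic* if $\inf\ell=0$, $\ell(u)\to\infty$ as $u\to-\infty$, and $\ell(u)^k=o(u^2)$ as $u\to+\infty$. The logistic and hinge losses qualify for every $\sigma$. The Huber loss and $|u|^p$ with $1\le p<2$ qualify for $\sigma<\infty$.

**How to measure hardness?** Let $Z\ge0$ be simple and $s\in\mathbb R$. We say that the pair $(Z,s)$ is *hard* if, for each $\varepsilon>0$, it is NP-hard to distinguish the following two kinds of data set:

- **Yes:** some $h\in\{0,1\}^d$ satisfies $W_k(L(h),Z)\le\varepsilon$.
- **No:** every $h\in\mathbb R^d$ satisfies $R(h)\ge s-\varepsilon$.

We require this even when all $\|x_i\|$ and $|b_i|$ are bounded by a constant independent of the instance size.

**Theorem 7 (Optimality of the majorant).** *If $\ell$ is sub-quadratic, then $(Z,\bar R(Z))$ is hard for every simple $Z>0$.*

Thus, even when a predictor with nearly the loss distribution $Z$ is promised to exist, no risk below $\bar R(Z)$ can be guaranteed efficiently. Theorem 4 attains $\bar R(Z)$ up to an arbitrarily small error.

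For the next two results, let $\mathrm{Gap}(c_1,c_2)$ be the problem of distinguishing $\min_{\{0,1\}^d}R\le c_1$ from $\inf_{\mathbb R^d}R\ge c_2$, again on bounded data.

**Theorem 8 (Sharp ratios).** *Define*

$$\Gamma=\begin{cases}(1+\Lambda)/2,&\ell\text{ sub-quadratic},\\ \tau_p+(1-\tau_p)\Lambda,&\ell(u)=|u|^p,\ p\ge2.\end{cases}$$

*For every $1<\Gamma'<\Gamma$ there is $c>0$ such that $\mathrm{Gap}(c,\Gamma'c)$ is NP-hard. When $\sigma=\infty$, this covers every finite $\Gamma'>1$.*

**Theorem 9 (Critical level).** *For the losses in Theorem 8 and every $c>c_\star$, there are $c_1<c_2<c$ such that $\mathrm{Gap}(c_1,c_2)$ is NP-hard.*

*Remark 10 (Consequences for algorithms).* Take a loss from the table in section 1, with rational parameters and $\sigma<\infty$. On bounded data, section 3 gives

$$\mathbf E\,R(\hat h)\le\Gamma\cdot\mathrm{OPT}_B+\varepsilon$$

in time polynomial in the input length, $B$ and $1/\varepsilon$. The projections in Algorithm 2 are bounded semidefinite programs.

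Suppose an algorithm of this kind achieved a smaller factor. Choose $\Gamma'>1$ strictly between that factor and $\Gamma$, and run the algorithm on $\mathrm{Gap}(c,\Gamma'c)$ with $B=d$ and a small constant $\varepsilon$. By Markov's inequality, on a Yes instance it finds with constant probability a predictor whose risk is below $\Gamma'c$ by a fixed margin. On a No instance there is no such predictor. Hence $\mathsf{NP}=\mathsf{RP}$.

Among the power losses, the squared error is therefore the unique easiest one, and the optimal ratio jumps at $p=2$. For $p>2$ we only bracket the ratio, between $\tau_p+(1-\tau_p)\Lambda$ and $(1+\Lambda)/2$. These statements concern algorithms that return a linear predictor.

**A limit that does not depend on computation.** The guarantees of [1] hold for general smooth losses on any Hilbert space. At that level of generality, Theorem 4 is optimal for statistical reasons. The construction adapts an example of Shalev-Shwartz, Shamir, Srebro and Sridharan [12].

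**Proposition 11.** *Fix a simple $Z\ge0$, a sample size $n$, and $\varepsilon>0$. For some $d$, there is a finite family of distributions over non-negative, convex, $(32\max Z)$-smooth losses on $\mathbb R^d$, which are $(8\max Z)$-Lipschitz on the unit ball, with two properties.*

1. *Under each distribution, some unit vector has loss distributed as $Z$.*
2. *Every rule that maps $n$ independent, fully observed loss functions to a point $\hat h$ of the unit ball has $\mathbf E\,R(\hat h)\ge\bar R(Z)-\varepsilon$ under one of the distributions.*

**Key points in the proofs of Theorems 7–9.** We build features from independent copies of a random score with mean $m$ and variance $v^2$. A predictor that selects one coordinate reproduces this score. A predictor whose weight is spread out sees approximately $m+tvN$, where $t$ is its norm. Smooth label cover makes it NP-hard to do better than the spread-out predictors.

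For sub-quadratic losses, we can add rare data points of enormous variance at almost no cost to a predictor that selects one coordinate. This forces $t\approx0$, so that only the means remain, and we can place these where the loss vanishes. For the squared error such variance is expensive. The learner then keeps a choice of $t$, which is the freedom used by Algorithm 2.

## A Overview of appendix contents

Section B collects basic properties of the risk and the label cover facts that we use. Section C proves the results of sections 2–4 in order. Section D contains the standard stochastic gradient bound and the proof of Lemma 5.

## B Background and setup

### B.1 Basic properties of the risk

**Lemma 12.** *For non-negative losses, the following hold.*

- *(a) $R(Z)\ge\mathbf EZ$, with equality for constants.*
- *(b) The infima defining $R(Z)$ and $\bar R(Z)$ are attained in $[-c_\star,R(Z)]$ and $[-c_\star,\bar R(Z)]$, respectively.*
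- *(c) $R(sZ)\le sR(Z)$ for $s\in[0,1]$. If $\sigma<\infty$, then $R(Z')\le R(Z)+\Lambda\mathbf E|Z'-Z|$.*
- *(d) If the law of $Z$ is a mixture of the laws of $Z_j$ with weights $\beta_j$, then $R(Z)\ge\sum_j\beta_jR(Z_j)$.*
- *(e) $R$ is lower semi-continuous under convergence in law, and upper semi-continuous under $W_k$.*

*Proof.* For (a), use $\nu+\phi(u)\ge u$, with equality at $u=c_\star$.

For (b), write $\theta+\phi(Z-\theta)=Z+\phi(u)-u$ with $u=Z-\theta$. This is non-increasing in $\theta$ on $(-\infty,-c_\star]$, and $\bar r=r$ for $\theta\le0$. Both functions are continuous in $\theta$ and at least $\theta$, which gives the claim.

For (c), $R$ is convex as a partial minimum of a convex function, and $R(0)=0$. Also $\phi$ is $\Lambda$-Lipschitz. Part (d) holds because a minimum of averages is at least the average of the minima.

For (e), let $Z_n\to Z$ in law, and pass to a subsequence on which $R(Z_n)$ converges to its lower limit, which we may assume finite. By (b), the optimal thresholds converge to some $\theta$ along a further subsequence. Since $\phi$ is continuous and non-negative, the portmanteau theorem gives $r(Z,\theta)\le\lim R(Z_n)$. Finally, each $r(\cdot,\theta)$ is $W_k$-continuous, because $\phi(u)=O(1+|u|^k)$. Their infimum is upper semi-continuous. ∎

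We will use two consequences of the definition of hardness.

- **Closure.** If the pairs $(Z_n,s_n)$ are hard, $W_k(Z_n,Z)\to0$ and $s\le\liminf s_n$, then $(Z,s)$ is hard.
- **Gap problems.** If $(Z,s)$ is hard and $R(Z)<c_1<c_2<s$, then $\mathrm{Gap}(c_1,c_2)$ is NP-hard, by Lemma 12(e).

### B.2 Smooth label cover

An instance consists of a regular graph $(V,E)$ and a map $\pi_{eu}:[K]\to[K']$ for each edge $e$ and each endpoint $u$ of $e$. A labeling $f:V\to[K]$ satisfies $e=(u,u')$ if $\pi_{eu}(f(u))=\pi_{eu'}(f(u'))$. We use the following theorem of [6], as stated in [7, Theorem 2.1].

**Theorem (Smooth label cover).** *For all $\zeta,\gamma>0$ there are integers $K,K'$, and an integer $T$ depending only on $\zeta$, for which it is NP-hard to distinguish fully satisfiable instances from instances in which every labeling satisfies less than a $\zeta$ fraction of the edges. This holds for instances with the following properties.*

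1. *For each vertex $u$ and labels $i\ne i'$, at most a $\gamma$ fraction of the edges $e$ at $u$ have $\pi_{eu}(i)=\pi_{eu}(i')$.*
2. *Every fiber $\pi_{eu}^{-1}(j)$ has at most $T$ elements.*
3. *For every $\delta>0$, any set of $\delta|V|$ vertices spans at least $\delta^2|E|/2$ edges.*

Call a vector $w$ *$\delta$-flat* if $\|w\|_\infty\le\delta\|w\|_2$. In particular, the zero vector is flat.

**Lemma 13.** *For each $\delta\in(0,1)$ there is $K$ such that, given a rational linear subspace $\mathcal S\subset(\mathbb R^K)^V$, it is NP-hard to distinguish the following cases.*

- *Some $w\in\mathcal S$ has every block $w_u$ equal to a standard basis vector.*
- *Every $w\in\mathcal S$ has fewer than $\delta|V|$ blocks that are not $\delta$-flat.*

*Proof.* We follow [7, section 3]. Take $\zeta=\delta^6/64$, then $T=T(\zeta)$, and then $\gamma=\delta^6/(1024T^4)$. Define $\mathcal S$ by the equations

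$$\sum_{i\in\pi_{eu}^{-1}(j)}w_{u,i}=\sum_{i\in\pi_{eu'}^{-1}(j)}w_{u',i}\qquad\text{for all }e=(u,u')\in E,\ j\in[K'].\tag{3}$$

A satisfying labeling gives the first case.

Suppose now that some $w\in\mathcal S$ has a set $V_0$ of at least $\delta|V|$ non-flat blocks. For $u\in V_0$, let

$$A_u=\{i:|w_{u,i}|\ge\delta\|w_u\|/2\},\qquad B_u=\{i:|w_{u,i}|\ge\delta\|w_u\|/(4T)\}.$$

Then $1\le|A_u|\le4/\delta^2$ and $|B_u|\le16T^2/\delta^2$. Call an edge inside $V_0$ *good* if, at both endpoints $u$, the map $\pi_{eu}$ is injective on $B_u$. By properties 1 and 3, the fraction of all edges that are good is at least

$$\delta^2/2-\gamma(16T^2/\delta^2)^2=\delta^2/4.$$

Take a good edge $e=(u,u')$, ordered so that $\|w_u\|\ge\|w_{u'}\|$. Choose $i$ with $|w_{u,i}|>\delta\|w_u\|$, and let $j=\pi_{eu}(i)$. The other members of this fiber lie outside $B_u$. So the left side of (3) has absolute value at least $\frac34\delta\|w_u\|\ge\frac34\delta\|w_{u'}\|$.

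On the right side, the indices outside $B_{u'}$ contribute at most $\frac14\delta\|w_{u'}\|$, and at most one index lies in $B_{u'}$. That index therefore exists and belongs to $A_{u'}$.

Label each $u\in V_0$ independently and uniformly from $A_u$. Each good edge is then satisfied with probability at least $\delta^4/16$. Hence some labeling satisfies at least a fraction $\delta^6/64=\zeta$ of all edges. ∎

## C Detailed proofs

### C.1 Proofs for section 2

We begin with a construction that will be used twice. Fix $a>c_\star$, and let

$$f_\beta(\theta)=\nu+\theta+(1-\beta)\phi(a-\theta).\tag{4}$$

For small $\beta>0$ we have $(1-\beta)\Lambda>1$. Then $f_\beta$ is coercive, and its unique minimizer $\theta_\beta$ equals $a$ minus the value of $c_\star$ for the weight $(1-\beta)\eta$. Since $c_\star$ is continuous in $\eta$, we can fix a small rational $\beta>0$ with $\theta_\beta>0$. Also $f_\beta(\theta_\beta)\le\min f_0=a$.

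*Proof of Example 1.* Let $\ell(u)=\log(1+e^{-u})$, and choose $b$ with $\ell(b)=a$. Let $L(h)=\ell(h)$ with probability $\beta$, and $L(h)=\ell(b+\epsilon h)$ otherwise.

For $\epsilon=0$, the joint objective is $f_\beta(\theta)+\beta\phi(\ell(h)-\theta)$. Its unique minimizer is $(\ell^{-1}(\theta_\beta),\theta_\beta)$. As $\epsilon\to0$, the objectives converge uniformly on the closed unit disc around this point. For small $\epsilon>0$, their minimum over the disc is thus attained in the interior, where $R(h)\ge\mathbf EL(h)\ge(1-\beta)a/2$. On the other hand, for $\epsilon>0$ both losses vanish as $h\to\infty$, so $\inf R=0$. ∎

*Proof of Proposition 2.* We use the identity

$$\max\{Z-\theta,\theta\}=Z/2+|Z/2-\theta|.\tag{5}$$

This expression is jointly convex, non-decreasing in $Z$, and at least $|Z-\theta|$. Since $\phi$ is even, convex, and non-decreasing on $[0,\infty)$, point 1 follows.

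For point 2, (5) gives $\bar r(Z,\theta)\le r(Z/2,\theta)+\Lambda\mathbf EZ/2$. Minimize over $\theta$ and apply Lemma 12(a) and (c).

For point 3, it suffices to find a minimizer $\theta\le0$ of $r(Z,\cdot)$, because $\bar r=r$ there. If $\sigma=0$, then $Z=0$ and $\theta=0$ works. Otherwise $\phi'$ is concave and increasing on $[0,\infty)$, so

$$\partial_\theta r(Z,0)=1-\mathbf E\phi'(Z)\ge1-\phi'(c_\star)=0.$$

For point 4, let $\bar\theta$ minimize $\bar r(Z,\cdot)$. Put $A_0=\{Z>2\bar\theta\}$, $A_1=\{Z\ge2\bar\theta\}$ and $r_i=r(Z\mathbf 1_{A_i},\cdot)$. Since $Z$ is simple and $\phi$ is even, for small $\epsilon>0$ the function $\bar r(Z,\cdot)$ equals $r_0$ on $[\bar\theta,\bar\theta+\epsilon]$ and equals $r_1$ on $[\bar\theta-\epsilon,\bar\theta]$.

So at $\bar\theta$, the function $r_0$ has a sub-gradient $g_0\ge0$, and $r_1$ has a sub-gradient $g_1\le0$. Choose $s\in[0,1]$ with $(1-s)g_0+sg_1=0$. Using an independent coin, let $A=A_1$ with probability $s$, and $A=A_0$ otherwise. Then $r(Z\mathbf 1_A,\cdot)=(1-s)r_0+sr_1$ is minimized at $\bar\theta$, where it equals $\bar R(Z)$. ∎

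### C.2 Proofs for section 3

*Proof of Theorem 4.* The function $\theta+\phi(\max\{L_t(h)-\theta,\theta\})$ is convex in $(h,\theta)$. Since $w_t\ge0$, the vector $G_t$ is a sub-gradient of it at $(h_t,\theta_t)$. By A2 and Lemma 12(b), the infimum of $\bar r$ over the feasible set is $\inf_C\bar R$. Lemma 16 now gives

$$\mathbf E\,\bar R(\hat h)\le\inf_C\bar R+D\kappa/\sqrt n.$$

All the claims follow from points 1–3 of Proposition 2, together with $\mathbf EL(h)\le R(h)$. ∎

*Proof of Theorem 6.* If $\|h\|\le B$, then $H=(1,h)(1,h)^\top$ lies in $\mathcal M$ and $\tilde L(H)=L(h)$. In the Frobenius norm, the feasible set has diameter at most $D$. The stochastic sub-gradients are $(w\,aa^\top,1-w)$ with $|w|\le\Lambda$. Lemmas 12(b) and 16 therefore give

$$\mathbf E\,R(\tilde L(\hat H))\le\mathrm{OPT}_B+D\kappa/\sqrt n.$$

Condition on $\hat H$, and write $\tilde L=\tilde L(\hat H)$. For a fixed test point, put $m=\langle X,\mu\rangle-Y$ and $v^2=X^\top\Sigma X$, so that $\tilde L=m^2+v^2$. The residual of $\hat h$ is distributed as $m+\sqrt\tau vN/z$. By Lemma 12(c), Fubini's theorem and Lemma 5,

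$$\mathbf E[R(\hat h)\mid\hat H]\le R(\tau\tilde L)+\Lambda\,\mathbf E|L(\hat h)-\tau\tilde L|\le\tau R(\tilde L)+(1-\tau)\Lambda\,\mathbf E\tilde L.$$

The bound $\mathbf E\tilde L\le R(\tilde L)$ completes the proof. ∎

### C.3 Proofs for section 4

#### C.3.1 A general reduction

A *template* is a pair $(J,\xi)$ of simple random variables, with $\xi$ real. We call $J$ the *type*. Write $m=\mathbf E[\xi\mid J]$ and $v^2=\operatorname{var}(\xi\mid J)$, and define the *Gaussian value* of the template as

$$S=\inf_{t\ge0}R\big(\ell(m+tvN)\big).$$

We allow $R=\infty$ inside this infimum. Taking $t=0$ shows that $S<\infty$.

**Proposition 14.** *For every template, the pair $(\ell(\xi),S)$ is hard.*

*Proof.* Fix $\varepsilon>0$. For a template and a vector $w$ of any length, let

$$U_w=m+\sum_iw_i(\xi_i-m),$$

where, given $J$, the $\xi_i$ are independent copies of $\xi$. If $w$ is a standard basis vector, then $U_w$ has the law of $\xi$.

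*Step 1: flat vectors.* We claim that there are $\delta>0$ and a template $(J',\xi')$ with rational atoms and probabilities such that

$$W_k(\ell(\xi'),\ell(\xi))\le\varepsilon,\qquad R(\ell(U'_w))\ge S-\varepsilon\ \text{ for all $\delta$-flat }w.\tag{6}$$

Perturb the atoms of $(J,\xi)$ and their probabilities to obtain rational templates $(J^n,\xi^n)$ that converge to it, with the same number of atoms in each type. If the claim fails, then for all large $n$ there is a $(1/n)$-flat $w^n$ whose score $U^n$ under the $n$-th template has $R(\ell(U^n))<S-\varepsilon$. If $v\equiv0$, the score does not depend on $w^n$, and we take $w^n=0$. Pass to a subsequence on which $t_n=\|w^n\|\to t\in[0,\infty]$.

Suppose $t>0$. Given the type, $(U^n-m^n)/t_n$ is a sum of independent centered terms of size $O(1/n)$, with total variance tending to $v^2$. By Lindeberg's theorem, it converges in law to $vN$.

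If $t=\infty$, then $\mathbf E\ell(U^n)\to\infty$, because some type has $v>0$ and $\ell$ tends to infinity in at least one direction. This contradicts Lemma 12(a). So $t<\infty$, and $U^n\to m+tvN$ in law. For $t=0$, the same conclusion follows from Chebyshev's inequality. Lemma 12(e) now gives $S\le S-\varepsilon$, a contradiction. This proves (6). Decreasing $\delta$, we may also assume $\delta<1$ and $\delta S\le\varepsilon$.

*Step 2: the data set.* Take $\mathcal S$ from Lemma 13. Its orthogonal projector $\Pi$ is rational and can be computed in polynomial time. For each $u\in V$ and each outcome of $(J',\xi'_1,\dots,\xi'_K)$, let $y$ have block $u$ equal to $(\xi'_i-m')_{i\le K}$, and all other blocks zero. Include the data point

$$(x,b)=(\Pi y,\,m'),$$

with multiplicity proportional to the probability of the outcome.

The data set has $O(|V|)$ points, and $\|x\|$ and $|b|$ are bounded by a constant. For $w=\Pi h$, the score $\langle x,h\rangle+b$ has the law of $U'_{w_u}$, conditionally on $u$.

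In the first case of Lemma 13, choose $h\in\mathcal S$ made of standard basis vectors. Then $L(h)$ has the law of $\ell(\xi')$. In the second case, (6), Lemma 12(d) and $R\ge0$ show that every $h$ satisfies

$$R(h)\ge S-\varepsilon-\delta S\ge S-2\varepsilon.$$

Since $\varepsilon$ was arbitrary, the pair is hard. ∎

#### C.3.2 Sub-quadratic losses

**Lemma 15.** *If $\ell$ is sub-quadratic, then $(\ell(\xi),R(\ell(m)))$ is hard for every template.*

*Proof.* Fix $\beta\in(0,1)$. For $n\ge2$, modify the template by switching, with probability $\beta$, to one new type. On this type, $\xi=n$ with probability $q_n=1/(n+\ell(n)^k)$, and $\xi=0$ otherwise.

The new type has mean $m_n\in[0,1]$ and variance $v_n^2=q_n(1-q_n)n^2\to\infty$. Its conditional loss satisfies $\mathbf E\ell(\xi)^k\le\ell(0)^k+1$. The modification therefore moves the law of $\ell(\xi)$ by $O(\beta^{1/k})$ in $W_k$, uniformly in $n$.

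Let $S_n$ be the Gaussian value of the modified template. Taking $t=0$ shows that $S_n$ is bounded. Let $t_n$ attain $S_n$ to within $1/n$. By Lemma 12(a),

$$S_n+\frac1n\ge\beta\,\mathbf P\{N\le-1\}\inf_{u\le1-t_nv_n}\ell(u).$$

Thus $t_nv_n$ is bounded, and $t_n\to0$. Applying Lemma 12(d) and (e) to the original types gives

$$\liminf_nS_n\ge(1-\beta)\liminf_nR\big(\ell(m+t_nvN)\big)\ge(1-\beta)R(\ell(m)).$$

Let $\beta\to0$, choosing $n$ large enough for each $\beta$. Proposition 14 and closure complete the proof. ∎

*Proof of Theorem 7.* Take $A$ from Proposition 2, and let $J=(Z,\mathbf 1_A)$. The function $\ell$ takes every positive value. For each value $c$ of $Z$, choose $u_c$ with $\ell(u_c)=c$. On $A\cap\{Z=c\}$, put $\xi=u_c$. On $A^{\mathrm c}\cap\{Z=c\}$, there are two cases.

Suppose that $\ell(u)\to\infty$ as $u\to+\infty$. Then $\ell$ has a zero $u_0$, and there are $u_-<u_0<u_+$ with $\ell(u_\pm)=c$. Let $\xi$ take the values $u_\pm$, with conditional mean $u_0$. The resulting template has $\ell(\xi)=Z$ and $\ell(m)=Z\mathbf 1_A$.

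Otherwise, convexity implies that $\ell$ is non-increasing with limit zero. Let $\xi=n^2$ with conditional probability $1/n$, and $\xi=u_c$ otherwise. As $n\to\infty$, we have $\ell(\xi)\to Z$ in $W_k$ and $\ell(m)\to Z\mathbf 1_A$.

In both cases, Lemma 15, Lemma 12(e) and closure show that $(Z,R(Z\mathbf 1_A))=(Z,\bar R(Z))$ is hard. ∎

#### C.3.3 Ratios and the critical level

Put $\omega_p=(1-\tau_p)/\tau_p\in(0,1)$. For all $s\ge0$ and $\theta\in\mathbb R$, definition (2) gives

$$\mathbf E\big|s|N|^p-\theta\big|\ge\Big|\mathbf E\big[(s|N|^p-\theta)\operatorname{sign}(|N|-z_p)\big]\Big|=\omega_p|\theta|.\tag{7}$$

*Proof of Theorem 8.* It suffices to find hard pairs $(a,s)$, with $a>0$ a constant loss, for which $s/a>\Gamma'$.

Let $\ell$ be sub-quadratic and $a>2c_\star$. The function $\bar r(a,\cdot)$ is non-increasing up to $a/2$ and increasing afterwards. Hence

$$\frac{\bar R(a)}a=\frac{\nu+a/2+\phi(a/2)}a\longrightarrow\frac{1+\Lambda}2\qquad(a\to\infty),$$

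and Theorem 7 applies.

Now let $\ell(u)=|u|^p$. Fix $1<\lambda<\Lambda$, and choose $C_\lambda$ with $\phi(u)\ge\lambda|u|-C_\lambda$ for all $u$. Put $\beta=\tau_p(1-1/\lambda)$. Use a template with two types: with probability $1-\beta$ let $\xi=a^{1/p}$, and with probability $\beta$ let $\xi=\pm a^{1/p}$ with a fair sign. Then $\ell(\xi)=a$. Rescaling the threshold by $a$ and using (7), we get

$$S\ge a\inf_\theta\big[\theta+\lambda(1-\beta)|1-\theta|+\lambda\beta\omega_p|\theta|\big]-C_\lambda.$$

The bracket is convex, is affine on $[0,1]$, and equals $\tau_p+(1-\tau_p)\lambda$ at both $0$ and $1$. This value is therefore its minimum. Apply Proposition 14, first taking $\lambda$ close to $\Lambda$ (or large, if $\Lambda=\infty$), and then taking $a$ large. ∎

*Proof of Theorem 9.* Take $a\in(c_\star,c)$, and $f_\beta$, $\theta_\beta$ as in (4). Let $Z=a$ with probability $1-\beta$, and $Z=\theta_\beta$ otherwise. Then $R(Z)=f_\beta(\theta_\beta)\le a<c$. For $\omega>0$, put

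$$s(\omega)=\min_\theta\big[f_\beta(\theta)+\beta\phi(\omega\theta)\big].$$

Since $f_\beta$ is coercive and its unique minimizer is positive, $s(\omega)>R(Z)$.

If $\ell$ is sub-quadratic, then $\bar R(Z)\ge s(1)$, so $(Z,s(1))$ is hard by Theorem 7.

If $\ell(u)=|u|^p$, use the template with $\xi=a^{1/p}$ on a type of probability $1-\beta$, and $\xi=\pm\theta_\beta^{1/p}$ with a fair sign on the other type. Then $\ell(\xi)$ has the law of $Z$. Jensen's inequality and (7) give $S\ge s(\omega_p)$, so $(Z,s(\omega_p))$ is hard by Proposition 14.

In either case, choose $R(Z)<c_1<c_2<\min\{c,s(\omega)\}$ for the relevant $\omega$. ∎

#### C.3.4 The statistical lower bound

*Proof of Proposition 11.* Take $A$ from Proposition 2, and fix $q\in(0,1)$. For $j^*\in[d]$, let

$$L(h)=Z\mathbf 1_A+16\,Z\mathbf 1_{A^{\mathrm c}}\sum_{j=1}^d\epsilon_j\,(h_j-3/4)_+^2.$$

Here $\epsilon_{j^*}=1$, and the other $\epsilon_j$ are independent Bernoulli$(q)$ variables, independent of $(Z,\mathbf 1_A)$. In the unit ball, at most one coordinate exceeds $3/4$. The regularity claims follow directly, and $L(e_{j^*})=Z$.

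Choose $j^*$ uniformly, and reveal $(Z,\mathbf 1_A,\epsilon)$ for all $n$ observations. The posterior of $j^*$ is uniform on the set $Q$ of coordinates that had $\epsilon_j=1$ every time. Since $|Q|-1$ is Binomial$(d-1,q^n)$,

$$\mathbf P\{\hat h_{j^*}>3/4\}\le\mathbf E\frac1{|Q|}\le\frac1{dq^n}.$$

If $\hat h_{j^*}\le3/4$, then a fresh loss at $\hat h$ equals $Z\mathbf 1_A$ on an event of probability at least $1-q$ that is independent of $(Z,\mathbf 1_A)$. By Lemma 12(d),

$$\mathbf E\,R(\hat h)\ge\Big(1-\frac1{dq^n}\Big)(1-q)\,\bar R(Z)$$

on average over $j^*$. Take $q$ small, and then $d$ large. ∎

## D Helper results

### D.1 Averaged stochastic sub-gradient descent

The next bound is standard [13].

**Lemma 16.** *Let $f_0,f_1,\dots$ be i.i.d. convex functions with finite mean $f$, on a closed convex set of diameter at most $D$ in a Hilbert space. Run projected sub-gradient descent with step $\alpha=D/(\kappa\sqrt n)$, using $G_t\in\partial f_t(x_t)$ with $\mathbf E\|G_t\|^2\le\kappa^2$. Then*

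$$\mathbf Ef\Big(\frac1n\sum_{t<n}x_t\Big)\le\inf f+\frac{D\kappa}{\sqrt n}.$$

*Proof.* For any feasible $x$, convexity and non-expansiveness of the projection give

$$f_t(x_t)-f_t(x)\le\frac{\|x_t-x\|^2-\|x_{t+1}-x\|^2}{2\alpha}+\frac\alpha2\|G_t\|^2.$$

Average over $t$, take expectations, and apply Jensen's inequality. ∎

### D.2 Proof of Lemma 5

By homogeneity and symmetry, assume $m=\sqrt x$ and $v=\sqrt{1-x}$ with $x\in[0,1]$. Put $y=z/\sqrt\tau$ and $g(u)=|u^2-z^2|$. After multiplication by $y^2$, the claim becomes

$$F(x):=\mathbf E\,g\big(\sqrt x\,y+\sqrt{1-x}\,N\big)\le y^2-z^2.$$

The function $F$ is continuous, and $F(1)=y^2-z^2$. By (2), also $F(0)=z^2(1/\tau-1)=y^2-z^2$. This gives the equality cases.

We will show that $F'(0)=0$, and that for some $x_0\in(0,1]$ the function $F$ is concave on $[0,x_0]$ and convex on $[x_0,1]$. Then $F\le F(0)$ on the first interval, and $F\le\max\{F(x_0),F(1)\}$ on the second, which proves the lemma.

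The only facts about the values of $z$ and $\tau$ that we need are

$$2.365<z^2<2.367,\qquad0.570<\tau<0.571.$$

They imply $9.79<P<9.83$, where $P=z^4/\tau$.

**Step 1: the sign of $F''$.** Let $\varphi$ be the standard Normal density, and let $H_n$ be the probabilists' Hermite polynomials. For $0\le x<1$, the even part of the density of $\sqrt x\,y+\sqrt{1-x}\,N$ relative to $\varphi$ is

$$M(u)=\frac1{\sqrt{1-x}}\exp\Big(-\frac{x(u^2+y^2)}{2(1-x)}\Big)\cosh\Big(\frac{\sqrt x\,yu}{1-x}\Big)=\sum_{n\text{ even}}\frac{x^{n/2}H_n(y)H_n(u)}{n!}.$$

The series is Mehler's formula. It converges in Gaussian $L^2$, and locally uniformly for complex $u$. Hence

$$F(x)=\sum_{n\text{ even}}\frac{g_nH_n(y)}{n!}x^{n/2},\qquad g_n=\mathbf E[g(N)H_n(N)].$$

Integration by parts and (2) give $g_2=\mathbf E[Ng'(N)]=2\mathbf E[N^2\operatorname{sign}(|N|-z)]=0$. Thus $F'(0)=0$.

For even $n\ge4$, write $g(u)=z^2-u^2+2(u^2-z^2)_+$. Using orthogonality and $H_n\varphi=-(H_{n-1}\varphi)'$, we obtain

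$$g_n=4\int_z^\infty(u^2-z^2)H_n(u)\varphi(u)\,du=8\varphi(z)\big[zH_{n-2}(z)+H_{n-3}(z)\big].$$

The relations $H_{n-1}(z)=zH_{n-2}(z)-(n-2)H_{n-3}(z)$ and $H_n'=nH_{n-1}$ turn this into

$$n(n-2)g_n=8\varphi(z)\big[zH_n''(z)-H_n'(z)\big].$$

Both sides vanish for $n=0$ and $n=2$. Summing over even $n$ yields

$$4x^2F''(x)=8\varphi(z)\big[zM''(z)-M'(z)\big].$$

For $0<x<1$, set

$$q=\sqrt{\tau x},\qquad b=\frac{\sqrt{Px}}{1-x},\qquad\text{so that}\qquad qb=\frac{z^2x}{1-x}.$$

Differentiating the closed form of $M$ shows that $zM''(z)-M'(z)$ is a positive multiple of $(1+q^2)b^2\cosh b-(2qb+1)b\sinh b$. So $F''(x)$ has the sign of

$$\Psi(x)=(1+q^2)\,b\coth b-2qb-1.$$

It remains to prove that $\Psi$ is negative on $(0,0.4]$ and increasing on $[0.4,1)$.

**Step 2: negativity on $(0,0.4]$.** We use a convergent of Lambert's continued fraction:

$$b\coth b\le1+b^2\,\frac{35+b^2}{105+10b^2}.\tag{8}$$

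To verify it, expand the odd function $(105+45b^2+b^4)\sinh b-(105b+10b^3)\cosh b$. For odd $n$, the coefficient of $b^n/n!$ is $(n-1)(n-3)(n-5)(n-7)\ge0$.

Let $w=1-x\in[0.6,1)$. The fraction in (8) decreases in $b^2$, and $b^2\ge9.79(1-w)/w^2$. So the fraction is at most $0.36w$, provided that

$$37.8w^3-70.244w^2+45.034w-9.79\ge0.$$

This cubic exceeds $0.1$ at $w=0.6$. It is increasing, since its derivative has negative discriminant: $70.244^2<113.4\cdot45.034$. Therefore $b\coth b\le1+0.36Px/(1-x)$, and

$$\frac{1-x}{x}\Psi(x)\le\tau(1-x)+0.36P(1+\tau x)-2z^2\le-0.619+1.451x<0.$$

**Step 3: monotonicity on $[0.4,1)$.** Put $\lambda=(1+x)/(1-x)$ and $s=\sqrt x>0.63$. Since $q\le0.76s$,

$$(1-x)\big[(1-q)\lambda-2q-0.2\big]=0.8+1.2x-q(3-x)\ge0.8-2.28s+1.2s^2+0.76s^3.$$

The last cubic is convex for $s>0$, and at $s=0.63$ both its value and its derivative are positive. Hence

$$(1-q)\lambda-2q\ge0.2.\tag{9}$$

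As $q>0.47$, this also gives $1/(1-q)\le\lambda$.

Since $2x\,q'(x)=q$ and $2x\,b'(x)=b\lambda$, we have

$$2x\Psi'(x)=2q^2b\coth b+(1+q^2)\Big(\coth b-\frac b{\sinh^2b}\Big)b\lambda-2qb(1+\lambda).$$

Using $\coth b\ge1$, then (9) and $1/(1-q)\le\lambda$, we get

$$\frac{2x\Psi'(x)}{b(1-q)}\ge(1-q)\lambda-2q-\frac{(1+q^2)\lambda b}{(1-q)\sinh^2b}\ge0.2-(1+q^2)\,\frac{\lambda^2}{b^2}\,\frac{b^3}{\sinh^2b}.$$

On this range, $1+q^2<1.58$ and $\lambda^2/b^2=(1+x)^2/(Px)\le4.9/9.79<0.51$. Also $b>3.29$. The function $b^3/\sinh^2b$ decreases for $b\ge3/2$, and it is below $0.2$ at $b=3.29$, where $\sinh b>13.4$. The subtracted term is therefore less than $0.17$. So $\Psi'>0$, which completes the proof. ∎
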